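# Anytime-Constrained Equilibria in One Backward Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

McMahan showed that subgame-perfect correlated equilibria of anytime-constrained Markov games can be computed exactly when costs have low precision, and with a small budget violation when costs are bounded above. We give a short, self-contained proof of both theorems. It consists of (1) a separation argument for one-shot games, (2) a single backward induction that settles feasibility and incentives together, and (3) a two-sided estimate for rounded budgets. The induction runs on the histories of the original game, so no equilibrium has to be transferred between games. We also show that three side clauses in the published statements cannot hold unless P = NP.

## 1 Introduction

A fleet of battery-powered robots needs every battery to stay charged on every run. A guarantee on average consumption is not enough. *Anytime constraints* express this requirement in a Markov game: with probability one, no player's running cost ever exceeds its budget. A joint policy is an *anytime-constrained equilibrium* if it meets the constraints and no player profits from a deviation that also meets them.

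McMahan [1] introduced these equilibria and gave an exact algorithm and an approximation algorithm for them. The main obstacle is that the safe joint actions at a given moment need not form a product set. Without constraints, one would simply solve a correlated-equilibrium linear program (LP) at each state, working backward in time. This raises the question we study:

> Can the constrained theorems be proved as directly as the unconstrained one?

**Past Work.** The only earlier proof we know is that of [1]. It characterizes feasible histories through an AND/OR tree. It then builds an action-constrained game with its own equilibrium notion, solves that game, and translates values and equilibria back. Approximation requires a third game and a second transfer. The argument uses five inductions and takes its rounding estimate from [2].

**Our Contributions.** We derive both main theorems of [1], stated here as Theorems 1 and 2, from three short lemmas.

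1. If payoffs are nonnegative and vanish outside a nonempty set $X$, then some *ordinary* correlated equilibrium is supported on $X$ (Lemma 1).
2. One backward induction shows that a policy is feasible whenever any policy is, and that it beats every feasible deviation (Lemma 2). This replaces the tree, the intermediate games, and the transfer lemmas.
3. One two-sided inequality controls rounding (Lemma 3). Approximation then uses the same induction with a different rule for updating the remaining budget.

The saving comes from asking less about each history. The proof in [1] determines which histories a feasible policy can *reach*. We only determine which histories can be *continued* feasibly, and that question has the same recursion as the values. Our three lemmas use no outside results beyond the separating hyperplane theorem and the existence of stationary distributions for finite Markov chains.

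We cover correlated and coarse correlated equilibria in every feasible subgame, with bounds at least as good as those derived in the proofs of [1]. Three clauses printed in [1] go beyond those proofs:

- polynomial time for an unbounded number of players;
- a running time governed by $\|c^{\max}-B\|_\infty$, the gap between the largest cost and the budget;
- an exact test for approximate feasibility.

We do not prove these clauses, because each implies P = NP (Appendix D). As in [1], our time bounds count LP solves rather than bits. Appendix C gives a bit-complexity version and shows why it must allow a small incentive error.

### 1.1 Related Work

**Correlated Equilibria.** Lemma 1 adapts the duality proof of existence due to Hart and Schmeidler [3] and Nau and McCardle [4]. Our addition is to make the multipliers strictly positive, which lets us prescribe the support. Boufous et al. [5] prove that constrained correlated equilibria exist for compact convex sets of feasible distributions, but their equilibria need not satisfy the ordinary LP. Under general linear coupled constraints, computation is as hard as for Nash equilibria [6].

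**Dynamic Programming.** Backward induction through stage games is classical [7], and solving an LP over the safe actions at each stage is the approach of [1]. Our recursion for safe actions is the standard one, which [1] expresses as AND/OR evaluation. Tracking cumulative cost, rounding it optimistically, and truncating it are ideas of McMahan and Zhu [2]. Lemma 3 is a compact form of their estimate. Throughout, recommendations are revealed one step at a time; see [8] for the stronger notion in which whole policies are revealed in advance.

## 2 Equilibria

**Games.** A game $G$ has $n$ players, a horizon $H$, and a budget $B\in\mathbb R^n$. Its state set $\mathcal S$ has size $S$, and its joint action set $\mathcal A=\prod_i\mathcal A_i$ has size $A$. Play starts at $s_1$. At time $h$, action $a$ in state $s$ has mean reward $r_h(s,a)\in\mathbb R^n$. It produces a cost $c\sim C_h(s,a)$ in $\mathbb R^n$ and, independently, a next state $s'\sim P_h(s,a)$. We write $|G|$ for the input size. Vector operations and inequalities are coordinatewise.

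**Policies.** A *history* is a sequence $\tau_h=(s_1,a_1,c_1,\dots,s_h)$ whose costs and transitions lie in the corresponding supports. It is *complete* if $h=H+1$. A *policy* $\pi$ maps histories measurably to distributions on $\mathcal A$. Its expected remaining reward from $\tau$ is $V^\pi(\tau)\in\mathbb R^n$. Adding a constant to all rewards changes no comparison between policies, so **we assume $r\ge0$**.

For a vector $e\ge0$, call $\pi$ *$e$-feasible from $\tau$* if continuing $\tau$ by $\pi$ almost surely gives a complete history with

$$\sum_{t=1}^h c_t\le B+e\qquad\text{for all }h=1,\dots,H.$$

We omit $e$ when $e=0$, and omit $\tau$ when it is the initial history $\tau_1=(s_1)$.

**Solution Concepts.** A *deviation* $\pi'$ of player $i$ from $\pi$ is given by a kernel $\phi$. At each history $\tau$, it draws $a\sim\pi(\tau)$ and replaces $a_i$ by an action drawn from $\phi(\cdot\mid\tau,a_i)$. Kernels that ignore $a_i$ give the coarse deviations, so the next definition covers both kinds of equilibrium.

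**Definition 1 (Equilibria).** A policy $\pi$ is an *$e$-approximate anytime-constrained subgame-perfect equilibrium* ($e$-ACSPE) if the following hold at $\tau=\tau_1$ and at every history $\tau$ from which some policy is feasible:

1. $\pi$ is $e$-feasible from $\tau$.
2. $V_i^{\pi'}(\tau)\le V_i^\pi(\tau)$ for every player $i$ and every deviation $\pi'$ of $i$ that is feasible from $\tau$.

An *ACSPE* is a $0$-ACSPE.

A feasible policy is feasible from every history it reaches with positive probability. Definition 1 therefore includes all the subgames considered in [1].

**Running Time.** We count arithmetic operations, evaluations of distribution functions, and solutions of LPs of dimension $\mathrm{poly}(|G|)$.

## 3 Feasibility

Both algorithms keep a record of the remaining budget. They differ only in how they update it.

**Definition 2 (Ledger).** A *ledger* consists of update rules $f_h$ and finite sets $\mathcal N_h$. The rules assign *balances* to each history by

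$$z_1=B,\qquad z_{h+1}=f_h(z_h,c_h).$$

The *node* of $\tau_h$ is $(s_h,z_h)$, and $\tau_h$ is *solvent* if $z_2,\dots,z_h\ge0$. We require that $\mathcal N_1=\{(s_1,B)\}$. For $h\ge2$, we require that $\mathcal N_h\subseteq\mathcal S\times\mathbb R^n_{\ge0}$ contain the node of every solvent $\tau_h$.

A policy is *solvent from $\tau$* if it almost surely continues $\tau$ to a solvent complete history. We write $N=\max_h|\mathcal N_h|$. Given the action, the law of the next node depends on the history only through the current node:

$$p_h\big((s',z')\mid(s,z),a\big)=P_h(s'\mid s,a)\Pr_{c\sim C_h(s,a)}[f_h(z,c)=z'].$$

**The Exact Ledger.** When costs have finite support, take $f_h(z,c)=z-c$. A policy is then solvent from $\tau$ exactly when it is feasible from $\tau$. Let $\mathcal N_{h+1}$ consist of the possible successors of nodes in $\mathcal N_h$ that have nonnegative balance. Then $|\mathcal N_{h+1}|\le SD_G$, where $D_G$ is the number of vectors at most $B$ that occur as the cumulative cost of a history.

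## 4 Computation

**Matrix Games.** Given payoffs $u:\mathcal A\to\mathbb R^n$ and a set $X\subseteq\mathcal A$, consider the usual correlated-equilibrium inequalities for a distribution $\sigma$ on $X$:

$$\sum_{a\in X:\,a_i=j}\sigma(a)\big(u_i(k,a_{-i})-u_i(a)\big)\le0\qquad\text{for all }i\text{ and all }j,k\in\mathcal A_i.\tag{LP}$$

**Lemma 1 (Support).** *If $X\neq\varnothing$, $u\ge0$, and $u=0$ outside $X$, then (LP) has a solution.*

The corresponding step in [1] appeals to the classical existence theorem. That alone does not control the support: in a $2\times2$ game with $X=\{(1,1)\}$, the forbidden action $(2,2)$ is also an equilibrium. We therefore prove the lemma in full.

**Markov Games.** The algorithm builds the set $W_h$ of nodes from which solvency can be maintained. It solves one LP at each such node.

> **Algorithm 1 (Backward Pass).** The input is $G$ and a ledger.
>
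> Set $W_{H+1}=\mathcal N_{H+1}$, $v_{H+1}=0$, and $W_1=\dots=W_H=\varnothing$.
>
> For $h=H,\dots,1$ and each $x=(s,z)\in\mathcal N_h$:
>
> 1. Let $X=\{a: p_h(W_{h+1}\mid x,a)=1\}$. If $X=\varnothing$, skip $x$. Otherwise add $x$ to $W_h$.
> 2. Let $u(a)=r_h(s,a)+\sum_{x'\in W_{h+1}}p_h(x'\mid x,a)\,v_{h+1}(x')$ for $a\in X$, and $u(a)=0$ for $a\notin X$.
> 3. Let $\sigma_{h,x}$ solve (LP), and set $v_h(x)=\sum_a\sigma_{h,x}(a)u(a)$.
>
> Let $\pi$ play $\sigma_{h,x}$ at every time-$h$ history with node $x\in W_h$, and a fixed action elsewhere.
>
> Return "Infeasible" if $W_1=\varnothing$, and $\pi$ otherwise.

Since $r\ge0$, every $u$ and $v_h$ is nonnegative, so Lemma 1 applies in step 3. Given the $p_h$, the algorithm takes time $\mathrm{poly}(|G|,N)$ and stores at most $HNA$ probabilities.

**Lemma 2 (Correctness).** *Let $\tau$ be a solvent history at time $h$, with node $x$.*

- *(a) If some policy is solvent from $\tau$, then $x\in W_h$.*
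- *(b) If $x\in W_h$, then $\pi$ is solvent from $\tau$ and $V^\pi(\tau)=v_h(x)$.*
- *(c) If a deviation $\pi'$ of player $i$ is solvent from $\tau$, then $V_i^{\pi'}(\tau)\le v_{i,h}(x)$.*

The first main theorem is this lemma applied to the exact ledger. As in the proof in [1], costs have *precision $d$* if, in a common unit, their coordinates are integers of absolute value below $2^d$.

**Theorem 1 (Exact Computation).** *Suppose costs have finite support. With the exact ledger, Algorithm 1 returns "Infeasible" if $G$ has no feasible policy, and an ACSPE otherwise. It takes time $\mathrm{poly}(|G|,D_G)$, and its output has $O(HSAD_G)$ entries.*

*At precision $d$ we have $D_G\le(2^{d+1}H)^n$. For fixed $n$, the algorithm is thus fixed-parameter tractable in $d$, and it uses polynomial time and space when $d=O(\log|G|)$.*

## 5 Approximation

We now allow costs with infinite support, under the assumptions of [1].

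**Assumption 1 (Bounded Costs).** Each $C_h(s,a)$ is a product of marginals with efficiently computable distribution functions. All supported costs are at most a known vector $c^{\max}$.

**Rounding.** Fix a vector $\ell>0$ of step sizes, and let $m=\max\{c^{\max},0\}$. Put $\operatorname{up}(t)=\ell(\lfloor t/\ell\rfloor+1)$, so that $t<\operatorname{up}(t)\le t+\ell$. After step $h$, at most $(H-h)m$ can still be spent. The *rounded ledger* discards any balance above that amount and rounds up:

$$f_h(z,c)=\operatorname{up}\big(\min\{z-c,\ (H-h)m\}\big).$$

**Lemma 3 (Rounding).** *Along any history, the true remaining budget $b_h=B-\sum_{t<h}c_t$ and the rounded balance $z_h$ satisfy*

$$\min\{b_h,\ (H+1-h)m\}\ \le\ z_h\ \le\ b_h+(h-1)\ell.$$

The number of balances we need is governed by $w=\max\{0,\ Hm-\max\{B,0\}\}$. Note that $w\le Hm$.

**Theorem 2 (Approximation).** *Under Assumption 1, Algorithm 1 with the rounded ledger either returns an $H\ell$-ACSPE or correctly reports that $G$ has no feasible policy. In particular, it returns an equilibrium whenever a feasible policy exists, and "Infeasible" whenever no $H\ell$-feasible policy exists. It takes time*

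$$\mathrm{poly}\Big(|G|,\ \prod_{i=1}^n\big(w_i/\ell_i+2\big)\Big).$$

The proof in [1] assumes $c^{\max}>0$ and $Hc^{\max}>B$. It obtains this bound with the larger quantity $\|(H+1)c^{\max}-B\|_\infty$ in place of $w_i$.

**Corollary 1 (Additive).** *Fix $n$ and suppose $\|w\|_\infty\le\mathrm{poly}(|G|)$, as holds when $c^{\max}\le\mathrm{poly}(|G|)$. For any $\epsilon>0$, in time $\mathrm{poly}(|G|,1/\epsilon)$ one can compute an $\epsilon\mathbf 1$-ACSPE or correctly report infeasibility.*

**Corollary 2 (Relative).** *Fix $n$ and suppose $c^{\max}\le\mathrm{poly}(|G|)\,|B|$. For any $\epsilon>0$, in time $\mathrm{poly}(|G|,1/\epsilon)$ one can compute an $\epsilon|B|$-ACSPE or correctly report infeasibility.*

## 6 Conclusion

Anytime constraints require two changes to ordinary backward induction. The state records a balance, and each stage equilibrium is chosen among the joint actions that allow this balance to stay nonnegative. The classical duality argument shows that such a choice exists. A single induction then proves both the exact and the approximate theorem.

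## A Proofs for Section 4

### A.1 Proof of Lemma 1

Suppose (LP) has no solution. As $\sigma$ ranges over the distributions on $X$, the vector of left-hand sides ranges over a polytope that misses the nonpositive orthant. A separating hyperplane gives weights $y_i(j,k)\ge0$ such that

$$\Phi(a):=\sum_i\sum_{k\in\mathcal A_i}y_i(a_i,k)\big(u_i(k,a_{-i})-u_i(a)\big)$$

is positive for every $a\in X$. These finitely many inequalities are strict, so we may perturb all the weights to be positive. Scale the weights so that all row sums are at most one. Then raise the diagonal entries, which do not affect $\Phi$, until each $y_i$ is a stochastic matrix.

Let $\mu_i$ be a stationary distribution of $y_i$. It has full support because $y_i>0$. If $a\sim\mu=\prod_i\mu_i$ and $k\sim y_i(a_i,\cdot)$, then $(k,a_{-i})$ also has law $\mu$. Hence $\mathbb E_\mu\Phi=0$.

On the other hand, $\Phi\ge0$ outside $X$, because $u$ vanishes there and is nonnegative everywhere. Since $\Phi>0$ on $X$ and $\mu(X)>0$, we get $\mathbb E_\mu\Phi>0$, a contradiction. ∎

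### A.2 Proof of Lemma 2

We use backward induction on $h$. For $h=H+1$, we have $x\in\mathcal N_{H+1}=W_{H+1}$ and all values are zero. Now let $h\le H$. Let $X$, $u$, and $\sigma=\sigma_{h,x}$ be as in the algorithm at $(h,x)$. Write $\tau'$ for the random next history and $x'$ for its node.

**(a)** A policy that is solvent from $\tau$ is almost surely solvent from $\tau'$. By induction, $x'\in W_{h+1}$ almost surely. So every action that the policy plays at $\tau$ with positive probability lies in $X$. In particular $X\ne\varnothing$, and $x\in W_h$.

**(b)** The policy $\pi$ plays in $X$, so almost surely $x'\in W_{h+1}$, which also makes $\tau'$ solvent. By induction, $\pi$ is solvent from $\tau'$ with value $v_{h+1}(x')$. Hence it is solvent from $\tau$, with value $\sum_a\sigma(a)u(a)=v_h(x)$.

**(c)** By the proof of (a), we have $x\in W_h$, the deviation $\pi'$ plays in $X$, and it is almost surely solvent from $\tau'$. By induction, $V_i^{\pi'}(\tau')\le v_{i,h+1}(x')$ almost surely. Therefore

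$$V_i^{\pi'}(\tau)\ \le\ \sum_{a,k}\sigma(a)\,\phi(k\mid\tau,a_i)\,u_i(k,a_{-i})\ \le\ \sum_a\sigma(a)u_i(a)\ =\ v_{i,h}(x).$$

The second inequality is the sum of player $i$'s inequalities in (LP), weighted by $\phi(k\mid\tau,j)$. ∎

### A.3 Proof of Theorem 1

For the exact ledger, solvency is feasibility. By Lemma 2(a,b) at $\tau_1$, a feasible policy exists if and only if $W_1\ne\varnothing$. If some policy is feasible from a history $\tau$ at time $h$, then $\tau$ is solvent and (a) puts its node in $W_h$. Parts (b) and (c) then give the two conditions of Definition 1.

Each $\mathcal N_{h+1}$ has at most $SD_G$ elements. We compute it, together with $p_h$, by listing the actions and outcomes at each node of $\mathcal N_h$. This gives the time and space bounds. At precision $d$, each coordinate of a cumulative cost is an integer of absolute value below $2^dH$ in the common unit. Hence $D_G\le(2^{d+1}H)^n$. ∎

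## B Proofs for Section 5

### B.1 Proof of Lemma 3

Both bounds hold for $h=1$, since $z_1=b_1$. Assume they hold for $h$. Then

$$z_{h+1}\le z_h-c_h+\ell\le b_{h+1}+h\ell.$$

Since $c_h\le m$, we also have

$$z_{h+1}\ge\min\{z_h-c_h,\ (H-h)m\}\ge\min\{b_{h+1},\ (H-h)m\}.\qquad∎$$

### B.2 Proof of Theorem 2

**Nodes.** The balance $z_{h+1}$ of a solvent history is a nonnegative multiple of $\ell$ in each coordinate, and

$$(H-h)m-w\ \le\ z_{h+1}\ \le\ (H-h)m+\ell.$$

The upper bound follows from the definition of $f_h$. In coordinates with $B_i\le0$, the lower bound is at most zero. In the other coordinates, it follows from Lemma 3 and $b_{h+1}\ge B-hm$. Let $\mathcal N_{h+1}$ be the product of $\mathcal S$ with the nonnegative grid points in this box. Then $N\le S\prod_i(w_i/\ell_i+2)$.

**Transitions.** For an integer $k$, the probability that $f_h(z,c)_i>k\ell_i$ is $\Pr[c_i\le z_i-k\ell_i]$ if $k\ell_i\le(H-h)m_i$, and zero otherwise. Taking differences in $k$ and products over $i$ gives $p_h$. The time bound follows.

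**Correctness.** By Lemma 3, for every policy and every history $\tau$,

$$\text{feasible from }\tau\ \Longrightarrow\ \text{solvent from }\tau\ \Longrightarrow\ H\ell\text{-feasible from }\tau.$$

If a feasible policy exists, Lemma 2(a) thus gives $W_1\neq\varnothing$. So the answer "Infeasible" is always correct.

Suppose instead that $\pi$ is returned, and let $\tau$ be a time-$h$ history as in Definition 1. Then $\tau$ is solvent and its node is in $W_h$. This follows from the final test of the algorithm if $\tau=\tau_1$, and from Lemma 2(a) otherwise. By (b), $\pi$ is solvent from $\tau$, and hence $H\ell$-feasible from $\tau$. Every deviation that is feasible from $\tau$ is solvent from $\tau$, so by (b) and (c) it is not profitable. ∎

### B.3 Proofs of Corollaries 1 and 2

For Corollary 1, take $\ell_i=\epsilon/H$.

For Corollary 2, take $\ell_i=\epsilon|B_i|/H$ when $B_i\neq0$. Then $w_i/\ell_i\le H^2m_i/(\epsilon|B_i|)\le\mathrm{poly}(|G|)/\epsilon$. When $B_i=0$, the hypothesis gives $m_i=w_i=0$. That budget can never be violated, so any $\ell_i>0$ will do. ∎

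## C Extensions

The proofs above do not depend on this appendix or the next.

**Other Models.** Nothing requires the number of cost coordinates to equal the number of players, so each player may have several budgets. A deviator may also remember its past recommendations: add them to the history, where $\pi$ ignores them. For the action-constrained games of [1], take the states as nodes and the prescribed nonempty action sets as $X$. The proof of Lemma 2(b,c) then applies with "solvent" meaning "uses only allowed actions".

**Bit Complexity.** Suppose the data are rational and the $p_h$ can be computed exactly in polynomially many bit operations. Let $\delta=2^{-L}$, and round $v_h(x)$ down to a multiple of $\delta/H$ in step 3. Each LP then has polynomial bit size, so the algorithm uses $\mathrm{poly}(|G|,N,L)$ bit operations.

The sets $W_h$ and all feasibility guarantees are unchanged. Each rounding loses at most $\delta/H$, so the induction in Appendix A.2 gives

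$$V^\pi(\tau)\ge v_h(x)\qquad\text{and}\qquad V_i^{\pi'}(\tau)\le v_{i,h}(x)+(H+1-h)\delta/H.$$

Thus no feasible deviation gains more than $\delta$.

Some error is unavoidable if probabilities are written as ratios of binary integers, even without costs. Consider a zero-sum game in which two players each choose from $\{1,2\}$. If both choose $j$, player 1 wins $j$ and play continues. Otherwise play moves to an absorbing state with no rewards. The value $g_t$ with $t$ steps left satisfies

$$g_0=0,\qquad g_{t+1}=\frac{(1+g_t)(2+g_t)}{3+2g_t}.$$

If $g_t=p/q$ in lowest terms, then $g_{t+1}=\frac{(p+q)(p+2q)}{q(2p+3q)}$ is also in lowest terms. The new denominator is at least $3q^2$, so the denominator of $g_t$ is at least $3^{2^t-1}$.

Now write $g_{H-1}=p/q$. In any coarse correlated equilibrium, let $\alpha$ be the probability that player 1 first plays 1. Player 1 earns at least $g_H$. Player 2 can deviate to either first action and play minimax afterward, so both $\alpha(1+p/q)$ and $(1-\alpha)(2+p/q)$ are at least $g_H$. This forces $\alpha=(p+2q)/(2p+3q)$, a reduced fraction with $\Omega(2^H)$ bits.

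## D Limitations

We justify omitting the three clauses listed in Section 1. Each obstruction already applies to deciding whether to output "Infeasible". We use the facts that Partition and Unary Bin Packing are NP-hard [9], and that Unary Bin Packing is W[1]-hard in the number of bins [10].

**Many Players.** The FPT theorem of [1] asserts polynomial time for $d=O(1)$ and arbitrary $n$. Take a unary instance with $n$ bins of capacity $T$, and create one player per bin, each with budget 1. The first $T-1$ steps give every player cost $-1$. An item of size $q$ then occupies $q+1$ steps. In the first, the joint action selects a bin, which the state records. In each of the other $q$ steps, that bin's player pays 1.

All costs lie in $\{-1,0,1\}$, and a feasible policy exists exactly when the items fit. If one player selects the bins and the others have a single action, then $|G|$ is polynomial. The clause therefore implies P = NP.

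If every player must have two actions, then $|G|$ grows by a factor $2^{O(n)}$, and the clause implies FPT = W[1]. An additive or relative slack of $1/2$ changes nothing in this game. So the exponents in the corollaries' bounds must also depend on $n$ unless FPT = W[1], even when those bounds are written as $\mathrm{poly}(|G|,\epsilon^{-n})$.

**The Cost Parameter.** The approximation theorem and additive corollary of [1] are printed with $\|c^{\max}-B\|_\infty$, although the proof derives $\|(H+1)c^{\max}-B\|_\infty$. Take a Partition instance $q_1,\dots,q_H\le T$ with sum $2T$. At step $h$, player 1 chooses which of two players pays $q_h$, and $B=(T,T)$. Add a third action costing $(T+1,T+1)$, so that $\|c^{\max}-B\|_\infty=1$.

With $\ell_i=1/(2H)$, both feasibility and $H\ell$-feasibility are equivalent to the existence of a partition. The printed time bound is polynomial here, so it implies P = NP.

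**The Feasibility Threshold.** Read literally, the same theorem returns "Infeasible" *exactly* when no $H\ell$-feasible policy exists. In the last game, remove the third action, divide all costs by $T$, and set $B=(1/2,1/2)$. With $\ell_i=1/(2H)$, an $H\ell$-feasible policy exists exactly when a partition does, and the time bound is again polynomial. Unless P = NP, an efficient algorithm must therefore be allowed either answer on games that are $H\ell$-feasible but not feasible, as in Theorem 2.
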